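\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\real}{\mathbb{R}}
\newcommand{\cplx}{\mathbb{C}}
\newcommand{\integer}{\mathbb{Z}}
\newcommand{\SE}[1]{\mathrm{SE}(#1)}
\newcommand{\SO}[1]{\mathrm{SO}(#1)}
\newcommand{\SU}[1]{\mathrm{SU}(#1)}
\newcommand{\se}[1]{\mathfrak{se}(#1)}
\newcommand{\FK}{\mathcal{FK}}
\newcommand{\Nloc}{N_{\mathrm{loc}}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Inverse-kinematics planners on $\SE{3}$,\\ with a sharp local bound on the number of primitives}
\author{Claude}
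\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We count the flows, or motion primitives, needed to steer a controllable left-invariant driftless system on $\SE{3}$ when coasting times may have any sign and size. Seven primitives always reach a neighborhood of the identity, and this bound is sharp. With two inputs, six suffice exactly when some input has nonzero pitch. The whole group then requires exactly $\max\{6,\lfloor\pi/\alpha\rfloor+2\}$ primitives, where $\alpha\le\pi/2$ is the angle between the axes. There is one possible exception: for equal pitches and $\alpha>\pi/5$, up to four displacements may need a seventh primitive. We also find the exact counts for controllable two-input systems on $\SE{2}\times\real$. The local count is generically four, one fewer than in the planners of Mart\'{\i}nez, Cort\'es and Bullo.
\end{abstract}

\section{Introduction}

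A rigid body that can follow only a few prescribed screw motions, one at a time, must be steered by switching among them. Such models come from kinematic reductions of underactuated mechanisms~\cite{BL} and from needle steering~\cite{Needle}. We ask how few motions are needed for a body in three-dimensional space.

\subsection*{Literature review}

The closest work is the catalog of Mart\'{\i}nez, Cort\'es and Bullo~\cite{MCB}, which gives closed-form planners on $\SE{2}$, $\SO{3}$ and $\SE{2}\times\real$. These use as many primitives as the dimension of the group, except for two-input systems on $\SE{2}\times\real$, where they use five. Systems on $\SE{3}$ and optimal sequences of primitives are left there as open directions.

The number of primitives needed to cover a whole group is known as its order of generation. For two rotations with axes at an angle $\alpha\le\pi/2$, Lowenthal~\cite{Low} proved that the order of $\SO{3}$ is $\lceil\pi/\alpha\rceil+1$. Shortest factorizations of individual rotations are given in~\cite{DA,Ham}, and other three-dimensional groups are treated in~\cite{KL}. On $\SE{3}$, the usual proof of the Chow--Rashevskii theorem reaches a neighborhood of the identity with twelve flows. Duindam et al.~\cite{Needle} give an explicit planner for a steerable needle, whose inputs are rotations about skew perpendicular axes, with insertion in the forward direction only. Time-optimal plans are approximated numerically in~\cite{WB}. We know of no earlier determination of the local or global counts for general pairs of screws.

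We borrow several tools. Describing a plan by the spherical polygon of its axis directions is standard; compare~\cite{Ham,KKP}. Obtaining a displacement by differentiating a rotation with respect to a parameter is the classical transference principle, in the form of Sym's formula~\cite{Sym}. We combine it with the factorization theorem of quantum signal processing~\cite{LYC,GSLW}. A different polynomial factorization, with time as the variable, is used for linkages in~\cite{HSS}. One proof uses nilpotent approximation~\cite{Bel}.

\subsection*{Problem statement}

Let $V_1,\dots,V_m$ be nonzero elements of the Lie algebra of a connected matrix group $G$. The system is \emph{controllable} if they generate that algebra or, equivalently, if their flows generate $G$. In the terminology of~\cite{MCB}, $\exp(tV_i)$ is a \emph{motion primitive} with \emph{coasting time} $t\in\real$. A multiindex $(i_1,\dots,i_k)$ \emph{reaches} the elements in the image of
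\[
\FK^{(i_1,\dots,i_k)}(t_1,\dots,t_k)=\exp(t_1V_{i_1})\cdots\exp(t_kV_{i_k}).
\]
Let $\Nloc$ be the least $k$ such that the products of $k$ primitives contain a neighborhood of the identity. Let $N\le\infty$ be the least $k$ such that they exhaust $G$. By Sard's theorem, $\dim G\le\Nloc\le N$. A planner with $\dim G$ primitives is called \emph{switch-optimal}. As in the planners of~\cite{MCB}, coasting times need not be small, nor continuous in the target.

\subsection*{Contribution}

Write an input in $\se{3}$ as $V=(\omega,v)$. It is \emph{prismatic} if $\omega=0$. Otherwise we scale it so that $\|\omega\|=1$. Then $\exp(tV)$ turns by $t$ about an axis $L$ and slides by $ht$ along it, where $h=\omega\cdot v$ is the \emph{pitch}. Such an input is \emph{revolute} if $h=0$.

\begin{theorem}\label{thm:main}
Consider a controllable system on $\SE{3}$.
\begin{enumerate}
\item[(i)] For any number of inputs, $6\le\Nloc\le7$. Moreover, $N$ is finite if and only if some input is not revolute.
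\item[(ii)] If there are two inputs and both are revolute, then $\Nloc=7$.
\item[(iii)] If there are two inputs, with pitches $(h_1,h_2)\ne(0,0)$ and axes at an angle $\alpha\in(0,\pi/2]$, then $\Nloc=6$. If $h_1\ne h_2$ or $\alpha\le\pi/5$, then
\[
N=\max\{6,\lfloor\pi/\alpha\rfloor+2\}.
\]
If $h_1=h_2$ and $\alpha>\pi/5$, then $N\in\{6,7\}$, and six primitives reach every displacement that does not interchange the two axes. At most four displacements interchange them.
\end{enumerate}
\end{theorem}

Parts (ii) and (iii) cover all controllable pairs. Our second result concerns the two classes $\T_1$, $\T_2$ of controllable pairs on $\SE{2}\times\real$ from~\cite{MCB}. These classes and their parameters $d_1,d_2$ are recalled in Section~\ref{sec:SE2R}.

\begin{theorem}\label{thm:SE2R}
A $\T_1$-system has $\Nloc=N=4$ if $d_1\neq0$, and $\Nloc=N=5$ if $d_1=0$. A $\T_2$-system has $N=\infty$. It has $\Nloc=4$ if $d_2/(d_1-d_2)\notin\integer$, and $\Nloc=5$ otherwise.
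\end{theorem}

The planners for Theorem~\ref{thm:SE2R} are explicit formulas. The planner for Theorem~\ref{thm:main}(ii) solves equations of degree at most four. The planner for (iii) uses a contraction and a scalar root search. For one class of three-input systems, the bound in (i) is an existence result.

\subsection*{Notation}

Elements of $\SE{3}$ are pairs $(R,p)$ of an attitude and a position, and $\angle(u,v)\in[0,\pi]$ is the angle between two vectors. For a non-prismatic input $V_i$ we write $\omega_i$, $L_i$, $h_i$ for its direction, axis and pitch, and $R_i(t)$ for the rotation by $t$ about $\omega_i$. We set $V_{ij}=[V_i,V_j]$, and $\ip{a}{b}=\re(\bar ab)$ for $a,b\in\cplx$.

Two facts are used repeatedly. First, the set reached by $(i_1,\dots,i_k)$ is invariant under left multiplication by $\exp(tV_{i_1})$ and right multiplication by $\exp(tV_{i_k})$. Second, with two inputs only the two alternating multiindices of length $k$ matter. For even $k$, one of them reaches $g$ if and only if the other reaches $g^{-1}$.

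\section{Catalog for $\SE{2}\times\real$}\label{sec:SE2R}

Write $g=(\theta,\zeta,z)$, where the planar part acts on $\cplx$ by $x\mapsto e^{i\theta}x+\zeta$. By~\cite[Section IV]{MCB}, after reordering and scaling the inputs and applying a similarity of the plane, a controllable pair has the following form. The input $V_1$ turns about $0$ at unit rate, with vertical speed $d_1$, and
\begin{itemize}
\item in class $\T_1$, $V_2$ translates with $\dot\zeta=\dot z=1$;
\item in class $\T_2$, $V_2$ turns about $1$ at unit rate, with vertical speed $d_2\ne d_1$.
\end{itemize}
The target fixes $\theta$ only modulo $2\pi$. Choosing its real representative well can save a primitive.

\begin{proposition}(Optimal inversion for $\T_1$-systems).
If $d_1\ne0$, then $(2,1,2,1)$ reaches the whole group. If $d_1=0$, then $\Nloc=N=5$.
\end{proposition}

\begin{IEEEproof}
For a real representative $\theta$, put $\gamma=z-d_1\theta$ and $w=\zeta-\gamma$. The equation $\FK^{(2,1,2,1)}(t)=g$ holds if and only if, for some representative,
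\[
t_2+t_4=\theta,\qquad t_1+t_3=\gamma,\qquad t_3(e^{it_2}-1)=w.
\]
When $\re w\ne0$, a solution is given by $e^{it_2}=-w/\bar w$ and $t_3=-|w|^2/(2\re w)$. If $d_1\ne0$, one of $\theta$ and $\theta+2\pi$ gives $\re w\ne0$.

If $d_1=0$, the target $(0,i\varepsilon,0)$ with $\varepsilon\ne0$ has $w=i\varepsilon$ for every representative, and the last equation has no solution. The inverse target has the same form, so $\Nloc\ge5$. The global planner of~\cite{MCB} gives $N\le5$.
\end{IEEEproof}

\begin{remark}{\rm
The negative result for $\T_1$-systems in~\cite{MCB} reads $\theta=0$ as $t_2+t_4=0$. It is therefore valid for small coasting times and on the universal cover. For $d_1\neq0$, a full turn removes the obstruction.}
\end{remark}

\begin{proposition}(Optimal inversion for $\T_2$-systems).
Let $\kappa=d_2/(d_1-d_2)$. If $\kappa\notin\integer$, then $(1,2,1,2)$ reaches a neighborhood of the identity. If $\kappa\in\integer$, then $\Nloc=5$. In both cases $N=\infty$.
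\end{proposition}

\begin{IEEEproof}
For a real representative $\theta$, put
\[
\varphi=\frac{z-d_2\theta}{d_1-d_2},\qquad w=1-e^{-i\varphi}(\zeta+e^{i\theta}).
\]
Computing the image of the point $1$ turns $\FK^{(1,2,1,2)}(t)=g$ into
\[
t_1+t_3=\varphi,\qquad t_2+t_4=\theta-\varphi,\qquad (1-e^{it_2})(1-e^{-it_3})=w.
\]
With $t_2=\delta+\chi$ and $t_3=\delta-\chi$, the last equation is
\begin{equation}\label{eq:cardioid}
2(\cos\chi-\cos\delta)e^{i\chi}=w.
\end{equation}
It is solved by $\chi=\arg w$ and $\delta=\arccos(\cos\chi-|w|/2)$ whenever these are defined. Let $\kappa\notin\integer$ and take $\theta$ near $2\pi$. At the identity, $w=1-e^{2\pi i\kappa}\ne0$ and $\cos\chi-|w|/2=0$. The formulas therefore apply on a neighborhood.

Let $\kappa\in\integer$ and consider $(0,i\tan\varepsilon,(d_1-d_2)\varepsilon)$ for small $\varepsilon\ne0$. Every representative gives $e^{i\varphi}=e^{i\varepsilon}$, so $w=1-1/\cos\varepsilon<0$. The left side of~\eqref{eq:cardioid} is never a negative real number. Inversion only changes the sign of $\varepsilon$, so $\Nloc\ge5$.

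Five primitives suffice, as shown in~\cite{MCB}. Indeed, $(1,2,1,2,1)$ gives $\zeta=e^{it_1}(1-e^{it_2})+e^{i(t_1+t_2+t_3)}(1-e^{it_4})$. For small $\theta,\varphi$ and $t_2,t_4=(\theta-\varphi)/2\pm\pi$, the two terms have the same length, close to $2$, and arbitrary directions. Finally, $k$ primitives give $|\zeta|\le2k$, so $N=\infty$.
\end{IEEEproof}

The two propositions prove Theorem~\ref{thm:SE2R}.

\section{Catalog for $\SE{3}$}\label{sec:SE3}

We distinguish four classes of systems. In each, $V_1$ and $V_2$ have nonparallel axes, oriented so that $\alpha=\angle(\omega_1,\omega_2)\in(0,\pi/2]$.
\begin{itemize}
\item $\E_1$: two inputs, with $h_1\ne0$.
\item $\E_2$: two revolute inputs with skew axes.
\item $\E_3$: two revolute inputs with intersecting axes, and a prismatic input $V_3$.
\item $\E_4$: three revolute inputs with coplanar axes that have no common point.
\end{itemize}

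\begin{lemma}(Controllability conditions).\label{lem:ctrl}
Up to reordering and scaling, every controllable system on $\SE{3}$ contains a subsystem in one of $\E_1,\dots,\E_4$.
\end{lemma}

\begin{IEEEproof}
The angular parts generate $\mathfrak{so}(3)$, so two inputs $V_1,V_2$ have nonparallel axes. Suppose no pair is in $\E_1$ or $\E_2$. Then any two inputs with nonparallel axes are revolute, and their axes meet. Let $o$ be the common point of $L_1$ and $L_2$. By controllability, the flow of some input $V_3$ moves $o$. If $V_3$ is prismatic, we obtain $\E_3$. Otherwise $L_3$ is not parallel to both $L_1$ and $L_2$, so $V_3$ is revolute and $o\notin L_3$. Each of $L_1,L_2$ meets $L_3$ or is parallel to it, and hence lies in the plane through $o$ and $L_3$. This is $\E_4$.
\end{IEEEproof}

Conversely, the propositions below show that all four classes are controllable.

\subsection{Two-dimensional input distribution}

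We begin with $\E_1$. For the alternating multiindex $(i_1,\dots,i_k)=(1,2,1,\dots)$ and a plan $t\in\real^k$ with final attitude $R$, put
\[
u_j=R_{i_1}(t_1)\cdots R_{i_{j-1}}(t_{j-1})\,\omega_{i_j}.
\]
These unit vectors form a \emph{chain}, meaning that
\begin{equation}\label{eq:chain}
u_1=\omega_1,\qquad \angle(u_j,u_{j+1})=\alpha,\qquad u_k=R\omega_{i_k}.
\end{equation}
Conversely, $R$ and a chain determine $t$ modulo $2\pi\integer^k$, and do so smoothly: $u_{j+1}$ determines $t_j$ successively for $j<k$, and then $R$ determines $t_k$. Since $\exp(2\pi V_1)$ is the translation by $2\pi h_1\omega_1$, adding $2\pi$ to $t_j$ for odd $j$ preserves the chain and adds $2\pi h_1u_j$ to the final position.

\begin{proposition}(Switch-optimal inversion for $\E_1$-systems).\label{prop:six}
Let $(V_1,V_2)\in\E_1$. Then $(1,2,1,2,1,2)$ reaches every $g=(R,p)$ with
\[
\angle(\omega_1,R\omega_2)<5\alpha\qquad\text{and}\qquad\Ad_gV_2\ne\pm V_1.
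\]
These targets form a neighborhood of the identity, so $\Nloc=6$.
\end{proposition}

\begin{IEEEproof}
Put the origin on $L_1$. Using an automorphism $(R,p)\mapsto(R,\lambda p)$ with $\lambda\ne0$, assume $2\pi h_1=1$. Write $g\exp(-sV_2)=(R(s),p(s))$. We need an $s$ for which $(1,2,1,2,1)$ reaches this element. The vector $u_5(s)=R(s)\omega_1$ runs over the circle of angular radius $\alpha$ about $R\omega_2$. Let $\beta(s)=\angle(\omega_1,u_5(s))$. By hypothesis,
\begin{equation}\label{eq:beta}
\min_s\beta(s)=|\angle(\omega_1,R\omega_2)-\alpha|<\min\{4\alpha,\pi\}.
\end{equation}

\emph{Reduction to a scalar equation.} Let $S$ be a compact interval on which $0<\beta<\min\{4\alpha,\pi\}$. For positive integers $l,l'$ put
\[
c(s)=l\omega_1+l'u_5(s),\qquad m(s)=c(s)/\|c(s)\|.
\]
If $l'/l$ is equal or close enough to $1$, the angles from $m(s)$ to $\omega_1$ and to $u_5(s)$ lie in $(0,\min\{2\alpha,\pi/2\})$ for all $s\in S$. The same holds for every unit vector $u$ in a closed cap $C_s$ of small fixed radius about $m(s)$.

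Two circles of angular radius $\alpha$ whose centers are at an angle in $(0,2\alpha)$ meet transversally at two points. Always taking the point on the left of the arc between the centers, we complete $\omega_1,u,u_5(s)$ smoothly to a chain $(\omega_1,u_2,u,u_4,u_5(s))$. The set $\{(s,u):s\in S,\ u\in C_s\}$ is simply connected. Hence there are smooth coasting times $t(s,u)\in\real^5$ with this chain, and
\[
\FK^{(1,2,1,2,1)}(t(s,u))=(R(s),f(s,u))
\]
for a smooth $f$. For integers $n$ and $r$, adding $2\pi(-nl,0,r,0,-nl')$ to $t(s,u)$ adds $ru-nc(s)$ to the position. It therefore suffices to solve
\begin{equation}\label{eq:fixed}
ru=nc(s)+y(s,u),\qquad\text{where } y(s,u)=p(s)-f(s,u).
\end{equation}
The function $y$ is bounded and Lipschitz. For large $n$, the map
\[
u\longmapsto\frac{nc(s)+y(s,u)}{\|nc(s)+y(s,u)\|}
\]
sends $C_s$ to within $O(1/n)$ of $m(s)$ and has Lipschitz constant $O(1/n)$, uniformly on $S$. Its fixed point $u^{(n)}(s)$ is continuous in $s$. It satisfies~\eqref{eq:fixed} with $r$ replaced by the continuous function
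\begin{equation}\label{eq:rn}
r_n(s)=\|nc(s)+y(s,u^{(n)}(s))\|=n\|c(s)\|+\psi(s)+O(1/n),
\end{equation}
where $\psi(s)=m(s)\cdot y(s,m(s))$. It remains to show that some $r_n$ takes an integer value.

\emph{(a) $R\omega_2\ne\pm\omega_1$.} Here $\cos\beta$ is a nonconstant sinusoid. By~\eqref{eq:beta} we can choose $S$ with nonempty interior. With $l=l'=1$, the function $\|c\|=2\cos(\beta/2)$ is nonconstant on $S$. By~\eqref{eq:rn}, the interval $r_n(S)$ has length greater than one for large $n$.

\emph{(b) $R\omega_2=\epsilon\omega_1$ with $\epsilon=\pm1$.} Now $\beta$ is constant, equal to $\alpha$ or $\pi-\alpha$, and every compact interval $S$ is allowed. The norm $\|c\|$ is also constant, and we can make it irrational. If $\|\omega_1+u_5\|$ is irrational, take $l=l'=1$. Otherwise it equals $a/b\in(0,2)$ for positive integers $a,b$, and we take $l'=l+1$. Then
\[
4b^2\|c\|^2=\big((2l+1)a\big)^2+4b^2-a^2
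\]
is an integer strictly between two consecutive squares when $l$ is large.

Next we compute $\psi$, taking $0\in S$. The screw $V'=\epsilon\Ad_gV_2$ has direction $\omega_1$ and pitch $h_2$, and its axis passes through a point $x\perp\omega_1$. Put $\sigma=-\epsilon s$. Since $g\exp(-sV_2)=\exp(\sigma V')g$,
\[
R(s)=R_1(\sigma)R,\qquad p(s)=x+R_1(\sigma)(p-x)+h_2\sigma\omega_1.
\]
The chain through $m(s)$ is the chain through $m(0)$ rotated by $R_1(\sigma)$. So only the first coasting time changes, and it changes by $\sigma$. This gives $f(s,m(s))=R_1(\sigma)f(0,m(0))+h_1\sigma\omega_1$, and
\[
\psi(s)=\text{const}+x\cdot R_1(\sigma)m(0)+(h_2-h_1)\,\sigma\,\omega_1\cdot m(0).
\]
The vector $m(0)$ is neither parallel nor perpendicular to $\omega_1$. Since $V'\ne V_1$, either $x\ne0$ or $h_1\neq h_2$. Thus $\psi$ is nonconstant on $S=[0,2\pi]$. Let $\psi_0$ be an interior point of $\psi(S)$. As $\|c\|$ is irrational, the distance from $n\|c\|+\psi_0$ to $\integer$ tends to zero along a sequence $n\to\infty$. By~\eqref{eq:rn}, $r_n(S)$ contains an integer for large $n$ in this sequence.
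\end{IEEEproof}

\begin{proposition}(Global inversion for $\E_1$-systems).\label{prop:global}
Let $(V_1,V_2)\in\E_1$. For $k\ge7$, the alternating multiindex $(1,2,1,\dots)$ of length $k$ reaches every $(R,p)$ with $\angle(\omega_1,R\omega_{i_k})<(k-1)\alpha$. Moreover, $N$ is as stated in Theorem~\ref{thm:main}(iii).
\end{proposition}

\begin{IEEEproof}
As $t_k$ varies, $u_{k-1}=RR_{i_k}(-t_k)\omega_{i_{k-1}}$ runs over the circle of angular radius $\alpha$ about $R\omega_{i_k}$. On a nonempty open arc of it, $\angle(\omega_1,u_{k-1})<(k-2)\alpha$. Choose a point of this arc other than $\pm\omega_1$ and remove the last primitive. Repeating this step reduces the first claim to Proposition~\ref{prop:six}.

If $\alpha\le\pi/5$, then $k=\lfloor\pi/\alpha\rfloor+2$ is at least $7$ and $(k-1)\alpha>\pi$, so $N\le k$. If $\alpha>\pi/5$, the first claim gives $N\le7$, and the angle condition of Proposition~\ref{prop:six} always holds. Six primitives then reach $g$ unless $h_1=h_2$ and $gL_2=L_1$. For equal pitches we may exchange the inputs, so an unreached $g$ also has $gL_1=L_2$. Such a $g$ fixes the midpoint of the common perpendicular of the axes, and satisfies $R\omega_1=\pm\omega_2$ and $R\omega_2=\pm\omega_1$. This leaves at most four displacements.

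For the lower bound, let $k=\lfloor\pi/\alpha\rfloor+1$. Let $R$ be the half-turn about $\omega_1\times\omega_2$ if $k$ is odd, and about $\omega_1-\omega_2$ if $k$ is even. For either alternating multiindex of length $k$, a chain for $R$ must join two antipodal points. If $(k-1)\alpha<\pi$, there is no such chain. If $(k-1)\alpha=\pi$, the chain follows a half great circle and is determined by $u_2$. The plans with attitude $R$ then form countably many smooth curves, whose final positions have measure zero in $\real^3$. Hence $N>k$.
\end{IEEEproof}

\begin{remark}{\rm
If $h_1=h_2$ and $g$ interchanges the axes, then $g\exp(tV_2)=\exp(\pm tV_1)g$, and likewise with the indices exchanged. Six primitives therefore reach $g$ only if five do. We do not decide for which parameters this happens.}
\end{remark}

We turn to $\E_2$. Choose coordinates in which $V_1=(e_z,0)$, and in which $V_2$ is obtained from $V_1$ by turning through $\alpha$ about the $x$-axis and sliding by $d\ne0$ along it. Direct computation gives
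\begin{equation}\label{eq:brackets}
V_{12}=(\sin\alpha\,e_x,\ d\cos\alpha\,e_x),\qquad
[V_1,V_{12}]=\cos\alpha\,V_1-V_2-(0,\ d\sin\alpha\,e_z).
\end{equation}
The idea is to treat the angle between the axes as a variable $\phi$. With $\mathsf c=\cos(\phi/2)$ and $\mathsf s=\sin(\phi/2)$, let
\[
Z(t)=\begin{bmatrix}e^{it/2}&0\\0&e^{-it/2}\end{bmatrix},\qquad
W(\phi)=\begin{bmatrix}\mathsf c&i\mathsf s\\ i\mathsf s&\mathsf c\end{bmatrix}.
\]
Use the covering $\SU{2}\to\SO{3}$ that sends these to the rotations by $t$ about $e_z$ and by $\phi$ about $e_x$. For a smooth curve $M(\phi)$ in $\SU{2}$ with image $Q(\phi)$ in $\SO{3}$, define
\[
J(M)=(Q(\alpha),\ d\,\varpi)\in\SE{3},\qquad\text{where } Q'(\alpha)Q(\alpha)^Tx=\varpi\times x.
\]
By the product rule, $J$ is a homomorphism. Since $d\ne0$, it is onto, and $J(M)$ determines the pair $(M(\alpha),M'(\alpha))$ up to sign. We have $\exp(tV_1)=J(Z(t))$ and $\exp(tV_2)=J(WZ(t)W^{-1})$. Using $W^{-1}=Z(\pi)WZ(-\pi)$, we get
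\begin{equation}\label{eq:product}
\FK^{(1,2,1,2,1,2)}(t)\,J(W)=J\big(Z(\tau_1)WZ(\tau_2)W\cdots WZ(\tau_6)\big),
\end{equation}
where $\tau=t+\pi(0,1,-1,1,-1,0)$.

We use the following case of~\cite[Theorem 3]{GSLW}, which refines~\cite{LYC}. \emph{A curve in $\SU{2}$ equals $Z(\tau_1)W\cdots WZ(\tau_6)$ for some $\tau\in\real^6$ if and only if its first row is $(\mathsf c\,a,\ i\mathsf s\,b)$, where $a,b$ are complex polynomials of degree at most two in $\mathsf s^2$ and $\mathsf c^2|a|^2+\mathsf s^2|b|^2=1$.} The proof in~\cite{GSLW} computes the $\tau_j$ one at a time from ratios of leading coefficients.

Put $\nu=\sin^2(\alpha/2)$, $\mu=1-\nu$, and use $w=\mathsf s^2-\nu$ as a coordinate near $\phi=\alpha$. Given $g$, choose $M$ with $J(M)=gJ(W)$ and write its first row as $(\mathsf c\,a,\ i\mathsf s\,b)$, where
\[
a=a_0+a_1w+O(w^2),\qquad b=b_0+b_1w+O(w^2).
\]
The \emph{data} $(a_0,b_0,a_1,b_1)$ determine $g$, and $g$ determines them up to a common sign. Near the identity we take the smooth branch with value $(1,1,0,0)$ at the identity. The only constraint on the data is that
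\begin{equation}\label{eq:unit}
(\mu-w)|a|^2+(\nu+w)|b|^2=1
\end{equation}
hold modulo $w^2$.

\begin{lemma}(Six primitives for $\E_2$-systems).\label{lem:conics}
The multiindex $(1,2,1,2,1,2)$ reaches $g$ if and only if there are $a_2,b_2\in\cplx$ such that
\begin{align}
|a_2|^2=|b_2|^2&=2\ip{a_1}{a_2}-2\ip{b_1}{b_2},\label{eq:quad}\\
A-B&=2\mu\ip{a_1}{a_2}+2\nu\ip{b_1}{b_2},\label{eq:lin1}\\
\mu A+\nu B&=2\ip{a_0}{a_1}-2\ip{b_0}{b_1},\label{eq:lin2}
\end{align}
where $A=|a_1|^2+2\ip{a_0}{a_2}$ and $B=|b_1|^2+2\ip{b_0}{b_2}$.
\end{lemma}

\begin{IEEEproof}
By~\eqref{eq:product} and the quoted theorem, $g$ is reached if and only if some polynomials $a_0+a_1w+a_2w^2$ and $b_0+b_1w+b_2w^2$ satisfy~\eqref{eq:unit} identically. The coefficients of $w^5$ and $w^4$ give~\eqref{eq:quad}. Those of $w^3$ and $w^2$ give~\eqref{eq:lin1} and~\eqref{eq:lin2}.
\end{IEEEproof}

\begin{proposition}(No switch-optimal inversion for $\E_2$-systems).\label{prop:lack}
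Let $(V_1,V_2)\in\E_2$. For all sufficiently small $\sigma\ne0$, the displacement $\exp(\sigma V_{12})$ is not a product of six primitives.
\end{proposition}

\begin{IEEEproof}
These targets are closed under inversion, so it suffices to treat $(1,2,1,2,1,2)$. By~\eqref{eq:brackets} we may take $M(\phi)=W(\phi+\sigma\sin\phi)$. Then $a$ and $b$ are real, and
\[
a=\cos(\sigma\mathsf{cs})-\frac{\mathsf s}{\mathsf c}\sin(\sigma\mathsf{cs})=1-\sigma\mathsf s^2+O(\sigma^2),\qquad
b-a=\frac{\sin(\sigma\mathsf{cs})}{\mathsf{cs}}=\sigma+O(\sigma^3).
\]
Both are analytic in $(\sigma,w)$, so
\[
a_0=1+O(\sigma),\quad b_0-a_0=\sigma+O(\sigma^3),\quad a_1=-\sigma+O(\sigma^2),\quad b_1-a_1=O(\sigma^3).
\]
Suppose $a_2,b_2$ solve~\eqref{eq:quad}--\eqref{eq:lin2}, and let $x,y$ be their real parts. Equations~\eqref{eq:lin1} and~\eqref{eq:lin2} read
\[
a_0x-b_0y=\mu a_1x+\nu b_1y+O(\sigma^4),\qquad \mu a_0x+\nu b_0y=\tfrac12\sigma^2+O(\sigma^3),
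\]
with error terms independent of $x,y$. The matrix of this linear system is $\left[\begin{smallmatrix}1&-1\\ \mu&\nu\end{smallmatrix}\right]+O(\sigma)$, so both $x$ and $y$ equal $\frac12\sigma^2+O(\sigma^3)$. In
\[
a_0(x-y)=(b_0-a_0)y+\mu a_1x+\nu b_1y+O(\sigma^4)
\]
the terms of order $\sigma^3$ now cancel, and $x-y=O(\sigma^4)$. By~\eqref{eq:quad},
\[
|a_2|^2=2a_1(x-y)+2(a_1-b_1)y=O(\sigma^5).
\]
For small $\sigma\neq0$ this contradicts $|a_2|^2\ge x^2=\frac14\sigma^4+O(\sigma^5)$.
\end{IEEEproof}

\begin{proposition}(Inversion for $\E_2$-systems).\label{prop:seven}
Let $(V_1,V_2)\in\E_2$. Then $(1,2,1,2,1,2,1)$ reaches a neighborhood $U$ of the identity. More precisely, for each $g\in U\setminus\exp(\real V_1)$ there is $t_7\in\{0,\pm\pi/2\}$ such that the four real equations~\eqref{eq:quad}--\eqref{eq:lin2} for $g\exp(-t_7V_1)$ have a solution with invertible Jacobian.
\end{proposition}

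\begin{IEEEproof}
For $\xi\in\se{3}$, let $(u,v)\in\cplx^2$ be the derivative of $(a_1,b_1)$ at the identity in the direction $\xi$. The two linearized constraints~\eqref{eq:unit} only determine the variations of $\re a_0$ and $\re b_0$, so $\xi\mapsto(u,v)$ is onto. Hence $K=\{\xi: u=v\in\real\}$ has dimension three. The curves $M=Z(t)W$ and $M=WZ(t)$ show that $V_1$ and $V_2$ have $u=v=0$. By the preceding proof, $V_{12}$ has $u=v=-1$. Thus $K=\spn\{V_1,V_2,V_{12}\}$.

\emph{Directions outside $K$.} Consider targets $\exp(\eta_n\xi_n)$ with $\eta_n\to0^+$ and $\xi_n\to\xi\notin K$. Substitute $a_2=\eta_nP$ and $b_2=\eta_nP'$. Divide~\eqref{eq:quad} by $\eta_n^2$, and~\eqref{eq:lin1}, \eqref{eq:lin2} by $\eta_n$. The coefficients converge to those of a system equivalent to
\[
\re P=\re P'=r,\qquad q^2=q'^2,\qquad q^2-2q\im u+2q'\im v=r^2,
\]
where $r=\re(u-v)$, $q=\im P$ and $q'=\im P'$. Since $\xi\notin K$, there is $\epsilon=\pm1$ for which $\rho=\im u-\epsilon\im v$ satisfies $(\rho,r)\ne(0,0)$. Let $q$ be a nonzero root of $(q-\rho)^2=\rho^2+r^2$, and let $q'=\epsilon q$. This solves the limit system. The Jacobian determinant of the last two equations in $(q,q')$ is $4\epsilon q(q-\rho)\ne0$. By the implicit function theorem, a solution with invertible Jacobian persists for large $n$.

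\emph{Leaving $K$.} We claim that if $\xi\notin\real V_1$, then for some $\theta\in\{0,\pm\pi/2\}$ the vector
\[
\Ad_{\exp(\theta V_1)}\xi=\xi+\sin\theta\,[V_1,\xi]+(1-\cos\theta)[V_1,[V_1,\xi]]
\]
is not in $K$. Otherwise $\xi$, $[V_1,\xi]$ and $[V_1,[V_1,\xi]]$ all lie in $K$. The angular parts of $V_1,V_2,V_{12}$ are independent, so $K$ contains no nonzero translation, and~\eqref{eq:brackets} gives $[V_1,V_{12}]\notin K$. Write $\xi=x_1V_1+x_2V_2+x_3V_{12}$. The first bracket forces $x_3=0$ and the second then forces $x_2=0$, which proves the claim.

\emph{Conclusion.} Suppose the statement fails along a sequence $g_n\notin\exp(\real V_1)$ tending to the identity. Write $g_n=\exp(s_nV_1)\exp(\eta_n\xi_n)$, with $\eta_n\to0^+$ and $\xi_n$ a unit vector in a fixed complement of $\real V_1$. Pass to a subsequence with $\xi_n\to\xi$, and choose $\theta$ as in the claim. The first step applies to
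\[
\exp\big(\eta_n\Ad_{\exp(\theta V_1)}\xi_n\big)=\exp((\theta-s_n)V_1)\,g_n\exp(-\theta V_1).
\]
Left multiplication by a flow of $V_1$ multiplies $a$ and $b$ by a common phase, which preserves solvability and the rank of the Jacobian. So $t_7=\theta$ works for large $n$, a contradiction.
\end{IEEEproof}

\begin{remark}{\rm
Near the identity, \eqref{eq:lin1} and~\eqref{eq:lin2} define a real affine plane in $\cplx^2$, and~\eqref{eq:quad} defines two conics in it. The planner tries the three values of $t_7$ and finds a real transversal intersection point of the conics, which takes an equation of degree at most four. It then reads off $t_1,\dots,t_6$ from the factorization~\eqref{eq:product}.}
\end{remark}

\subsection{Three-dimensional input distribution}

\begin{proposition}(Inversion for $\E_3$-systems).\label{prop:E3}
For an $\E_3$-system, seven primitives reach every $(R,p)$ with $\angle(\omega_i,R\omega_i)<2\alpha$ for $i=1,2$.
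\end{proposition}

\begin{IEEEproof}
Put the origin at the common point of $L_1$ and $L_2$, and let $V_3=(0,v)$ with $\|v\|=1$. By~\cite[Section III]{MCB}, $(1,2,1)$ reaches every rotation $R'$ with $\angle(\omega_1,R'\omega_1)\le2\alpha$. We use four primitives to reach the position, and these three to correct the attitude.

\emph{(a) For some $i$, say $i=1$, $v$ is neither parallel nor perpendicular to $\omega_i$.} Use $(1,3,1,3,1,2,1)$ with $t_3=\pi$. Choose $t_1$ so that $R_1(t_1)v$ lies in a two-dimensional subspace containing $\omega_1$ and $p$. The vectors $R_1(t_1)v$ and $R_1(t_1+\pi)v$ are a basis of it; let $t_2,t_4$ be the coordinates of $p$. The remaining rotation $R'=R_1(-t_1-\pi)R$ satisfies $\angle(\omega_1,R'\omega_1)=\angle(\omega_1,R\omega_1)<2\alpha$.

\emph{(b) Otherwise.} Use $(3,1,2,3,1,2,1)$. The final position is $t_1v+t_4v'$, where $v'=R_1(t_2)R_2(t_3)v$. It suffices to place $v'\ne\pm v$ in a two-dimensional subspace containing $v$ and $p$. If $v$ is perpendicular to both axes, then $\omega_1\times v$ and $\omega_2\times v$ are independent. We can then do this with $t_2,t_3$ so small that the remaining rotation satisfies the angle condition. In the only other case, after relabeling, $v=\pm\omega_1$ and $\alpha=\pi/2$. Then $v'$ ranges over the whole sphere and the angle condition always holds.
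\end{IEEEproof}

\begin{proposition}(Inversion for $\E_4$-systems).\label{prop:E4}
Every $\E_4$-system has $\Nloc\le7$.
\end{proposition}

\begin{IEEEproof}
Take the plane of the axes as the $xy$-plane. The inputs span the same space as $(e_x,0)$, $(e_y,0)$, $(0,e_z)$. Their brackets span the complement $H$ with basis $(e_z,0)$, $(0,e_x)$, $(0,e_y)$. So $V_1,V_2,V_3,V_{12},V_{13},V_{23}$ is a basis of $\se{3}$. For each permutation $(i,j,k)$ of $(1,2,3)$, the formula
\[
g=\exp(sV_i)\exp(xV_j+y)\exp(tV_k),\qquad s,x,t\in\real,\quad y\in H,
\]
defines analytic coordinates near the identity. Denote $x$ and $y$ by $x^{ik}$ and $y^{ik}$. A multiindex that starts with $i$ and ends with $k$ reaches $g$ if it reaches the middle factor.

Suppose a sequence of targets tends to the identity and none is a product of seven primitives. All limits below refer to this sequence or a subsequence. Every $y^{ik}$ is nonzero, since otherwise three primitives would do.

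\emph{Choice of the first and last inputs.} We claim that, for some $(i,k)$, the ratio $(x^{ik})^2/\|y^{ik}\|$ is bounded along a subsequence. If not, $y^{ik}=o((x^{ik})^2)$ for all six pairs. After passing to a subsequence and relabeling, $|x^{13}|$ is the smallest of the $|x^{ik}|$. Let $(s,x,t,y)$ be the coordinates for $(i,k)=(1,3)$.

The function $x^{23}$ vanishes when $s=0$ and $y=0$. Hence $|x|\le|x^{23}|=O(|s|+\|y\|)$, and so $x=O(|s|)$. Using $x^{12}$ in the same way gives $x=O(|t|)$. Therefore $x^2$, $sx$ and $xt$ are $O(|st|)$, and $y=o(|st|)$. The analytic function $(x^{31}-x)V_2+y^{31}$ vanishes when $y=0$ and two of $s,x,t$ are zero. So each monomial in its Taylor series involves $y$ or is divisible by $sx$, $st$ or $xt$. The Baker--Campbell--Hausdorff formula gives the quadratic terms:
\[
(x^{31}-x)V_2+y^{31}=sx\,V_{12}+st\,V_{13}+xt\,V_{23}+o(|st|).
\]
It follows that $(x^{31})^2=O(|st|)=O(\|y^{31}\|)$. This contradiction proves the claim.

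\emph{Rescaling.} Relabel so that the claim holds for $(i,k)=(1,3)$, and put $\eta=\|y^{13}\|^{1/2}\to0$. Along a subsequence, $x^{13}/\eta\to\bar x$ and $y^{13}/\eta^2\to\bar y\ne0$. Let $\Delta_\eta$ be the linear map that multiplies each $V_i$ by $\eta$ and $H$ by $\eta^2$. For a multiindex $I=(i_1,\dots,i_7)$, the map $F_\eta(t)=\Delta_\eta^{-1}\log\FK^I(\eta t)$ extends analytically to $\eta=0$, with
\[
F_0(t)=\sum_jt_jV_{i_j}+\frac12\sum_{j<l}t_jt_l[V_{i_j},V_{i_l}].
\]
It suffices to find $I$, starting with $1$ and ending with $3$, and a point where $F_0$ is a submersion with value $\bar xV_2+\bar y$. Indeed, by the implicit function theorem, the image of $F_\eta$ then contains a fixed neighborhood of that value for all small $\eta$. So $I$ reaches some of our targets, a contradiction.

\emph{The limit problem.} Write $\bar y=\bar y_{12}V_{12}+\bar y_{13}V_{13}+\bar y_{23}V_{23}$, and choose a row of the following table with $\lambda\ne0$.
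\[
\begin{array}{c|c|c|c}
\lambda&I&(\tau_1,\tau_2,\tau_3,\tau_4)&P_1,\ P_2,\ P_3\\ \hline
\bar y_{13}&(1,\underline2,3,\underline2,1,\underline2,3)&(1,\lambda,-1,-\lambda)&(1,0),\ (1,\lambda),\ (0,\lambda)\\
\bar y_{12}&(1,\underline3,2,\underline3,1,2,\underline3)&(1,\lambda,-1,\bar x-\lambda)&(1,0),\ (1,\lambda),\ (0,\bar x)\\
\bar y_{23}&(\underline1,2,3,\underline1,2,\underline1,3)&(\bar x+\lambda,1,-\lambda,-1)&(0,0),\ (\bar x+\lambda,1),\ (\bar x,1)
\end{array}
\]
The entries that are not underlined form a pattern $(a,b,a,b)$ and receive the times $\tau_1,\dots,\tau_4$. The components of $F_0$ along $V_a$, $V_b$, $V_{ab}$ are
\[
\tau_1+\tau_3,\qquad\tau_2+\tau_4,\qquad\tfrac12(\tau_1+\tau_3)(\tau_2+\tau_4)-\tau_2\tau_3.
\]
In each row they have the required values, and their differentials are independent because $\tau_2\ne0$.

Let $c$ be the underlined index and $\sigma_1,\sigma_2,\sigma_3$ its times. The point $P_l$ records the total times of $a$ and $b$ before the $l$-th underlined entry. Put $P=(\tau_1+\tau_3,\tau_2+\tau_4)$. The component of $F_0$ along $V_c$ is $\sum_l\sigma_l$, and the pair of components along $V_{ac},V_{bc}$ is $\sum_l\sigma_l(P_l-P/2)$. In each row $P_1,P_2,P_3$ are not collinear, so this linear map of $\sigma$ is invertible. We can thus match the remaining three components. The Jacobian of $F_0$ at the resulting point is block triangular and has rank six.
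\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:ctrl}, a controllable pair is in $\E_1$ or $\E_2$. Part (iii) follows from Propositions~\ref{prop:six} and~\ref{prop:global}, and part (ii) from Propositions~\ref{prop:lack} and~\ref{prop:seven}. Together with Lemma~\ref{lem:ctrl} and Propositions~\ref{prop:E3} and~\ref{prop:E4}, they give $\Nloc\le7$ for every controllable system.

It remains to decide when $N$ is finite. A revolute primitive increases the norm of a point by at most twice the distance from the origin to its axis. So $N=\infty$ if all inputs are revolute. An input with nonzero pitch forms an $\E_1$-system with some other input, and then $N<\infty$. Finally, suppose some input $V=(0,v)$ is prismatic. Fix three products of primitives $g_1,g_2,g_3$ whose attitudes send $v$ to a basis of $\real^3$. Every translation has the form $\prod_jg_j\exp(t_jV)g_j^{-1}$, and by~\cite{Low} every attitude is reached with a bounded number of primitives. Hence $N<\infty$.
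\end{IEEEproof}

\section{Conclusions}

Near the identity, a controllable system on $\SE{3}$ needs at most one primitive more than the dimension of the group. For two inputs, on $\SE{3}$ and on $\SE{2}\times\real$, we have determined exactly when the extra primitive is needed. Three questions remain: (i) which systems on $\SE{3}$ with three or more inputs, all revolute or prismatic, have $\Nloc=6$; (ii) for which pairs with equal pitches and $\alpha>\pi/5$ the exceptional displacements need a seventh primitive; and (iii) how the counts change when coasting times must be small or positive. The last question matters in practice, because the six-primitive planner may use many full turns.

\end{document}
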